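# Sample Complexity Bounds for Linear Constrained MDPs with Two Rounds of Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted linear constrained Markov decision processes (CMDPs) with feature dimension $d$, effective horizon $H$, and a generative model. The existing primal-dual method runs an MDP solver and a policy evaluator on one shared buffer of samples. Without a constraint, tuning such a buffer to a pilot sample gives the minimax rate $d^2H^3/\varepsilon^2$. We ask what these two rounds of queries can achieve with one constraint, and answer the question up to logarithmic factors. Under relaxed feasibility, the two-round minimax sample complexity is
$$\tilde\Theta\left(\frac{d^2H^3+d^{4/3}H^{10/3}}{\varepsilon^2}\right).$$
Under strict feasibility with Slater constant $\zeta$, it is
$$\tilde\Theta\left(\frac{d^2H^5}{\zeta^2\varepsilon^2}+\frac{d^{4/3}H^4}{\zeta^{2/3}\varepsilon^2}\right).$$
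A third round removes the second term in both cases. Thus a single constraint can increase the number of rounds needed for optimal learning. The upper bound uses a fixed-point construction of near-optimal policies that are easy to evaluate. The lower bound applies to all two-round algorithms, including those that return history-dependent policies.

## 1. Introduction

A CMDP (Altman, 1999) models an agent that maximizes one expected return while keeping a second above a threshold. With a generative model, the tabular problem is well understood. Vaswani et al. (2022) attain its minimax rates by sampling every state-action pair equally often, so all queries can be made in one round.

For large state spaces, a standard model is the linear MDP (Yang and Wang, 2019; Jin et al., 2020). Its unconstrained minimax rate is $d^2H^3/\varepsilon^2$. The lower bound is due to Weisz et al. (2022), and the upper bound, for $\varepsilon\le1/H$, to Kitamura et al. (2023). The queries of the latter algorithm fit into two rounds. A pilot sample estimates the variance of the optimal value function, and the main buffer is then drawn from a variance-weighted design.

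Liu, Yang and Vaswani (2025) study linear CMDPs with a generative model. They collect one buffer and reuse it in every call to two oracles, an `MDP-Solver` and a `PolicyEvaluation` routine. Their upper bounds exceed the known lower bounds by a factor $H$. They observe that variance weighting does not carry over, because the Lagrangian reward changes between iterations and would require a new design each time. This leads to our question.

> *If the solver and the evaluator share one buffer, but the buffer may be tuned to a pilot sample, how many samples does a linear CMDP require?*

Under relaxed feasibility, the natural guesses for the horizon dependence are $H^3$ and $H^4$. The answer is $H^{10/3}$. The table omits logarithms and the common factor $\varepsilon^{-2}$.

| | Relaxed feasibility | Strict feasibility |
|---|---|---|
| One-round upper bound (Liu et al.) | $d^2H^4$ | $d^2H^6/\zeta^2$ |
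| Earlier lower bounds (Weisz et al.; Liu et al.) | $d^2H^3$ | $d^2H^5/\zeta^2$ |
| **Two rounds, upper and lower bound** | $d^2H^3+d^{4/3}H^{10/3}$ | $d^2H^5/\zeta^2+d^{4/3}H^4/\zeta^{2/3}$ |
| Three rounds | $d^2H^3$ | $d^2H^5/\zeta^2$ |

Our contributions are as follows.

**(1) Near-optimal policies that are easy to evaluate:** In Section 4.2, we construct a near-optimal policy whose value for a *second* reward has small variance along every other near-optimal policy. It can therefore be evaluated from data collected before it was identified.

**(2) Upper bound for two rounds:** In Section 4.4, we give a two-round algorithm with the rates above for every $\varepsilon\le1$. It returns a mixture of two stationary policies.

**(3) Lower bound for two rounds:** In Section 4.5, we match these rates in $d$, $H$, $\varepsilon$ and $\zeta$, up to logarithms, whenever $H$ is large, $d\gtrsim\log^2H$ and $\zeta\le H/8$.

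**(4) A separation in the number of rounds:** A short modification of the algorithm removes the new term with a third round. For $H\gg d^2$, optimal learning under relaxed feasibility therefore needs three rounds, although two suffice without the constraint.

## 2. Problem Formulation

A CMDP is a tuple $\langle\mathcal S,\mathcal A,P,r,c,b,\rho,\gamma\rangle$ with $r,c\in[0,1]$ and $H=1/(1-\gamma)\ge2$. The sets $\mathcal S$ and $\mathcal A$ are finite, and no bound depends on their sizes. Only $P$ is unknown. We write $x=(s,a)$.

**Assumption (Linear CMDP).** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ whose image spans $\mathbb R^d$. The rewards $r,c$ are linear in $\phi$, and $P(\cdot|x)=\phi(x)^\top\mu$ for a vector $\mu$ of signed measures.

For a reward $g$, let $V_g^\pi$ and $Q_g^\pi$ be the value functions of $\pi$, and let $V_g^*$ be the unconstrained optimal value. We assume that the CMDP is feasible and put $\mathrm{OPT}=\max\{V_r^\pi(\rho):V_c^\pi(\rho)\ge b\}$. A policy is *valid* if
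$$V_r^\pi(\rho)\ge\mathrm{OPT}-\varepsilon\quad\text{and}\quad V_c^\pi(\rho)\ge\begin{cases}b-\varepsilon&\textbf{(relaxed feasibility)},\\ b&\textbf{(strict feasibility)}.\end{cases}$$
In the strict setting, the learner knows a number $0<\zeta\le V_c^*(\rho)-b$. To treat both settings together, put
$$\Lambda=1\ \text{(relaxed)},\qquad \Lambda=H/\zeta\ \text{(strict)}.$$

**Definition ($R$-round algorithm).** A query $x$ returns an independent sample from $P(\cdot|x)$. An $R$-round algorithm submits $R$ lists of queries. Each list may depend on internal randomness and on the answers to earlier lists. Its sample complexity is the largest total number of queries that it makes.

We write $\mathrm{Var}f=Pf^2-(Pf)^2$. For a distribution $\nu$ on state-action pairs, $\nu(f)$ is the mean of $f$ and $\phi(\nu)$ is the mean feature. The normalized occupancy measure $\nu^\pi$ from $\rho$ satisfies, for every function $f$ on states,
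$$V_g^\pi(\rho)=H\nu^\pi(g),\qquad H\nu^\pi(f-\gamma Pf)=f(\rho).\tag{1}$$
The letter $C$ denotes a sufficiently large absolute constant.

## 3. A Generic Framework for Solving CMDPs in Few Rounds

We parametrize the Lagrangian rewards by $t\in[0,1]$:
$$g_t=(1-t)r+tc,\qquad h=c-r,\qquad D(t)=V_{g_t}^*(\rho).$$
A policy is *$\alpha$-optimal at $t$* if $V_{g_t}^\pi(\rho)\ge D(t)-\alpha$.

The framework keeps the two oracles of Liu et al. It first locates the relevant multipliers, then calls both oracles on a grid, and finally mixes two neighbouring policies. The next two lemmas, proved in Appendix A, handle the first and last steps.

**Lemma 1 (Localization).** Given $G>0$ and a continuous $\hat D$ with $\|\hat D-D\|_\infty\le G$, one can compute consecutive closed intervals $I_1,\dots,I_J$, with union $[t_-,t_+]\subseteq[0,1]$ and $J=2\lceil\log_2(2+H/G)\rceil$, such that:

1. A policy that is $G$-optimal at one point of $I_j$ is $14G$-optimal throughout $I_j$.
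2. For $\alpha\le G$, an $\alpha$-optimal policy at $t_-$ has $V_r^\pi(\rho)\ge\mathrm{OPT}-\alpha$. An $\alpha$-optimal policy at $t_+$ has $V_c^\pi(\rho)\ge\min\{b,D(1)-\alpha\}$.

**Lemma 2 (Mixing).** Let $\varepsilon\le1$, $\alpha_1=\varepsilon/(16\Lambda)$ and $\alpha_2=\varepsilon/16$. Suppose we have points $t_0<\dots<t_K$ in $[0,1]$, policies $\pi_k$ and numbers $y_k$ such that:

1. $\pi_k$ is $\alpha_1$-optimal at $t_k$, and also at $t_{k-1}$ if $k\ge1$.
2. $V_r^{\pi_0}(\rho)\ge\mathrm{OPT}-\alpha_1$ and $V_c^{\pi_K}(\rho)\ge\min\{b,D(1)-\alpha_1\}$.
3. $|y_k-V_c^{\pi_k}(\rho)|\le\frac12\big(\alpha_1+(1-t_k)\alpha_2\big)$.

Then one can compute a valid mixture of at most two of the $\pi_k$.

Since $c=g_t+(1-t)h$, condition 3 needs the value of $g_t$ to accuracy of order $\varepsilon/\Lambda$, but the value of $h$ only to accuracy of order $\varepsilon$.

## 4. Instantiating the Framework for Linear Constrained MDPs

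Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. We use parameters
$$e_1=\frac{10^{-5}\varepsilon}{\Lambda},\quad e_2=10^{-5}\varepsilon,\quad 0<\eta\le\frac{e_1}{H^{3/2}},\quad n=\left\lceil\frac{Cd^2}{\eta^2}\log\frac{dH}{\eta\delta}\right\rceil,\quad\delta'=\frac{\eta\delta}{10}.\tag{2}$$
The value of $\eta$ is chosen in Section 4.4. Proofs for Sections 4.1–4.4 are in Appendix B.

### 4.1 Data Collection via Designs over Occupancy Measures

The theorem of Kiefer and Wolfowitz (1960) states that every compact $Z\subset\mathbb R^d$ supports a finite distribution $q$ with the following property. For $\Sigma=\mathbb E_q[zz^\top]$, each $z\in Z$ lies in the range of $\Sigma$ and satisfies $z^\top\Sigma^+z\le d$.

Let $\mathcal N$ be a compact set of distributions on state-action pairs. The procedure `DataCollection`$(\mathcal N)$ applies this theorem to $\{\phi(\nu):\nu\in\mathcal N\}$. It returns a buffer $\mathcal B$ of $n$ independent triples
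$$\nu_i\sim q,\qquad x_i\sim\nu_i,\qquad s_i'\sim P(\cdot|x_i).$$
This takes one round. Put $\omega(\nu,\nu_i)=\phi(\nu)^\top\Sigma^+\phi(\nu_i)$. Designs that target the mean features of policies also appear in Wagenmaker and Jamieson (2022).

**Policy class.** Replace $\phi$ by $(d\Sigma)^{-1/2}\phi$, where $\Sigma$ comes from the design over point masses. Then $\|\phi(x)\|\le1$ and $\|v\|\le\sqrt d\,\|\phi^\top v\|_\infty$ for all $v$.

Let $\Phi_s$ be the convex hull of $\{\phi(s,a)\}_a$. The values of a stationary policy depend only on its mean features $\pi(s)\in\Phi_s$, so we specify policies in this way. Let $\Pi$ consist of the policies
$$\pi_{w,u}(s)=\arg\max_{z\in\Phi_s}\big\{w^\top z-(u^\top z)^2-\|z\|^2\big\},\qquad\|w\|,\|u\|\le B:=3\sqrt dH/\eta.$$
Define $\mathcal F=\{s\mapsto\pi(s)^\top v:\pi\in\Pi,\ \|\phi^\top v\|_\infty\le1\}$.

**Lemma 3 (Pilot model).** From one call to `DataCollection` on the point masses, one can compute a linear transition kernel $\bar P$ such that, with probability $1-\delta'$,
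$$\|(P-\bar P)f\|_\infty\le4\eta\quad\text{and}\quad\|(P-\bar P)f^2\|_\infty\le4\eta\qquad\text{for all }f\in\mathcal F.\tag{3}$$

From now on we condition on a pilot satisfying (3). Bars mark quantities computed in $\bar P$, all of which are known. We correct the pilot's values in the manner of doubly robust estimation (Jiang and Li, 2016):
$$\hat V_g^\pi(\mathcal B)=\bar V_g^\pi(\rho)+\frac{\gamma H}{n}\sum_{i=1}^n\omega(\bar\nu^\pi,\nu_i)\big(\bar V_g^\pi(s_i')-\bar P\bar V_g^\pi(x_i)\big).$$
Its error is governed by $\sigma_{\mathcal N}^2(f)=\max_{\nu\in\mathcal N}\nu(\overline{\mathrm{Var}}f)$.

**Lemma 4 (Estimation).** Let $\mathcal B=$ `DataCollection`$(\mathcal N)$. With probability $1-\delta'$, for all $\pi\in\Pi$ with $\bar\nu^\pi\in\mathcal N$ and all linear $g$ with $|g|\le1$,
$$|\hat V_g^\pi(\mathcal B)-V_g^\pi(\rho)|\le\eta H\,\sigma_{\mathcal N}(\bar V_g^\pi)+21e_1.$$
For one such pair $(\pi,g)$ chosen independently of $\mathcal B$, the first term can be divided by $\sqrt d$.

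### 4.2 Instantiating the `MDP-Solver`: Variance-Seeking Policies

The optimal value $V_{g_t}^*$ has average variance $O(H)$ along every policy (Lemma 12). The value $V_h^\pi$ is only guaranteed to have this property along $\pi$ itself. A second-round design must also cover the competitors of $\pi$, and along them its variance can be much larger.

We resolve this by choosing a policy that is optimal for $g_t$ plus a small bonus proportional to the variance of *its own* $h$-value. A competitor can then collect large variance only by losing reward.

**Lemma 5 (Variance-seeking policy).** For every linear kernel $P$ and linear rewards $g\in[0,1]$ and $|h|\le1$, there is $\pi\in\Pi$ with $V_g^\pi\ge V_g^*-2e_1$ at all states. Moreover, if $\bar P$ satisfies (3), then every occupancy measure $\nu$ of $\bar P$ satisfies
$$\nu(\mathrm{Var}\,V_h^\pi)\le\frac{8H}{e_1}\Big(V_g^*(\rho)-H\nu(g)+2e_1+13\eta H^2\Big).$$

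Put $G=4\eta H^2+80e_1$, and apply the construction of Lemma 1 to $\bar D(t)=\bar V_{g_t}^*(\rho)$. Let $\mathcal N_0$ be the set of all occupancy measures of $\bar P$. For $1\le j\le J$, define
$$\begin{aligned}
\mathcal N_j&=\{\nu\in\mathcal N_0:H\nu(g_t)\ge\bar D(t)-16G\text{ for all }t\in I_j\},\\
\Pi_t&=\{\pi\in\Pi:\|\bar V_{g_t}^*-\bar V_{g_t}^\pi\|_\infty\le12\sqrt H\},\\
\Pi_{t,j}&=\{\pi\in\Pi_t:\sigma_{\mathcal N_j}^2(\bar V_h^\pi)\le400HG/e_1\}.
\end{aligned}$$
Let $\mathcal B_j=$ `DataCollection`$(\mathcal N_j)$, independently for $0\le j\le J$. For $t\in I_j$, the solver maximizes $\hat V_{g_t}^\pi(\mathcal B_0)$ over $\Pi_{t,j}$.

**Lemma 6 (Solver).** We have $\|\bar D-D\|_\infty\le G$, and $\mathcal N_j$ contains $\bar\nu^\pi$ whenever $\pi\in\Pi$ is $G$-optimal at a point of $I_j$. With probability $1-\delta'$, for all $t\in[0,1]$:

1. $|\hat V_{g_t}^\pi(\mathcal B_0)-V_{g_t}^\pi(\rho)|\le39e_1$ for all $\pi\in\Pi_t$.
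2. A maximizer of $\hat V_{g_t}^\pi(\mathcal B_0)$ over $\Pi_t$ exists and is $80e_1$-optimal at $t$. The same holds over $\Pi_{t,j}$ when $t\in I_j$.

### 4.3 Instantiating the `PolicyEvaluation` oracle: Local Designs

For the solver's output $\pi$ at $t\in I_j$, the evaluator returns
$$y=\hat V_{g_t}^\pi(\mathcal B_0)+(1-t)\hat V_h^\pi(\mathcal B_j).\tag{4}$$
The buffers $\mathcal B_0$ and $\mathcal B_j$ are collected in the same round. Given the pilot, $\pi$ is independent of $\mathcal B_j$.

**Lemma 7 (Evaluator).** Suppose that $\eta^3\le de_1e_2^2/H^5$, and condition on $\mathcal B_0$ satisfying Lemma 6. For each fixed $t\in I_j$, with probability $1-\delta'$,
$$|y-V_c^\pi(\rho)|\le39e_1+205(1-t)e_2.$$

### 4.4 Putting everything together

> **Algorithm 1: Two-round CMDP solver**
>
> 1. Set $\eta=\min\{e_1H^{-3/2},\,(de_1e_2^2/H^5)^{1/3}\}$.
> 2. **Round 1.** Collect the pilot. Compute $\bar P$ and $I_1,\dots,I_J$.
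> 3. **Round 2.** Collect $\mathcal B_0,\dots,\mathcal B_J$.
> 4. Take a uniform grid $t_-=t_0<\dots<t_K=t_+$ with $K=\lceil H/e_1\rceil$. At each $t_k$, compute $\pi_k$ with the solver and $y_k$ by (4).
> 5. Return the mixture from Lemma 2.
>
> If a required set is empty, return an arbitrary policy.

**Theorem 8 (Upper bound).** For $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, Algorithm 1 returns a valid policy with probability $1-\delta$, using two rounds and
$$\tilde O\left(\frac{d^2H^3\Lambda^2+d^{4/3}H^{10/3}\Lambda^{2/3}}{\varepsilon^2}\right)$$
samples. The hidden factors are polylogarithmic in $d,H,\Lambda,1/\varepsilon,1/\delta$.

If evaluation may wait until the policies are known, the second term disappears.

**Corollary 9.** With three rounds, $\tilde O(d^2H^3\Lambda^2/\varepsilon^2)$ samples suffice for the same guarantee.

### 4.5 Lower Bound

**Theorem 10 (Lower bound).** Let $H\ge C$, $d\ge C\log^2H$ and $\varepsilon\in(0,1]$. In the strict setting, let $\zeta\le H/8$. There is a class of linear CMDPs on which every two-round algorithm that returns a valid policy with probability at least $0.9$ needs
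$$\Omega\left(\frac{d^2H^3\Lambda^2+(d/\log H)^{4/3}H^{10/3}\Lambda^{2/3}}{\varepsilon^2}\right)$$
samples. The first term applies to any number of rounds. The returned policy may be randomized and history-dependent.

The proof is in Appendix C. In the hard instance, the agent repeatedly passes through gates and should exit at exactly one of them. A small change in the rate of reaching that gate barely affects which policies are Lagrangian-optimal. It does change the trade-off needed to meet the constraint, so the learner must detect it. Detection is cheap only with actions carrying one particular label, and the first round reveals almost nothing about that label.

### 4.6 Discussion

**Where the exponent $10/3$ comes from.** Take $\Lambda=1$ and a budget $N$. The pilot determines values up to $G\approx dH^2/\sqrt N$, so the second round must cover policies that are $G$-suboptimal. By Lemma 5, this inflates the variance by a factor $G/\varepsilon$. Evaluating one policy then requires $N\gtrsim(dH^3/\varepsilon^2)(G/\varepsilon)$, which gives $N\gtrsim d^{4/3}H^{10/3}/\varepsilon^2$.

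**Which oracle causes the loss.** By Lemma 6, one pilot-tuned buffer solves the Lagrangian MDP for all multipliers at the unconstrained rate. The changing multiplier is therefore harmless, and the additional cost comes from evaluation.

**Comparing the two feasibility settings.** In Vaswani et al. and Liu et al., the strict rate is the relaxed rate with $\varepsilon$ replaced by $\varepsilon\zeta/H$. That rule is not tight for two rounds. The new term scales as $\Lambda^{2/3}$, and it dominates only when $H\gtrsim d^2\Lambda^4$.

**Comparing with other work on adaptivity.** Johnson et al. (2024) bound the number of batches needed for polynomial sample complexity under linear action values. Huang et al. (2022) study deployments without a generative model, where rounds are needed for exploration. Maiti et al. (2026) separate adaptive from fixed designs in linear bandits. These results concern unconstrained problems. We know of no earlier result that determines the two-round rate for linear CMDPs.

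## 5. Conclusion

We determined the sample complexity of linear CMDPs when the solver and evaluator share a buffer tuned to one pilot. It contains a term $d^{4/3}H^{10/3}\Lambda^{2/3}/\varepsilon^2$ that vanishes if the constraint is removed or a third round is allowed. The result is statistical: fitting $\bar P$ and searching over $\Pi$ are not claimed to be computationally efficient. An efficient algorithm and the two-round rate for many constraints are left for future work.

---

# Supplementary material

## A. Proofs for Section 3

In this appendix, all values are taken at $\rho$.

### A.1 Proof of Lemma 1

Write $\ell_\pi(t)=V_{g_t}^\pi$, an affine function of $t$. Let $v$ be the largest number in $[0,H]$ for which
$$\ell(t):=(1-t)v+tb\le\hat D(t)+G\qquad\text{on }[0,1].$$
The number $\mathrm{OPT}$ satisfies this condition, so $v\ge\mathrm{OPT}$.

There is a point $t_*$ with $D(t_*)\le\ell(t_*)$. If $v=H$, take $t_*=0$. Otherwise, maximality of $v$ forces equality in the display at some point, which we take as $t_*$.

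Let $[t_-,t_+]$ be the largest interval containing $t_*$ on which $\hat D\le\ell+3G$. It has positive length, since $\hat D(t_*)\le\ell(t_*)+G$. On it, $\ell-2G\le D\le\ell+4G$.

*Part 2.* Suppose $t_+<1$. Then $\hat D(t_+)=\ell(t_+)+3G$, so a $G$-optimal policy at $t_+$ has $(\ell_\pi-\ell)(t_+)\ge G$. Also $(\ell_\pi-\ell)(t_*)\le0$. Hence $\ell_\pi-\ell$ is increasing and positive at $1$, which means $V_c^\pi>b$. Symmetrically, if $t_->0$, a $G$-optimal policy at $t_-$ has $V_r^\pi>v\ge\mathrm{OPT}$. The cases $t_+=1$ and $t_-=0$ follow from the definition of $\alpha$-optimality.

*Part 1.* Cut the interval at distances $2^{-i}(t_+-t_-)$ from each end, for $1\le i\le J/2$. The two outer pieces have length at most $G/H$. Since $D-\ell_\pi$ is $2H$-Lipschitz, the claim holds on them.

For the other pieces, consider $F=\ell+4G-\ell_\pi$. On $[t_-,t_+]$,
$$0\le D-\ell_\pi\le F\le D-\ell_\pi+6G.$$
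Being affine and nonnegative, $F$ is a nonnegative combination of $t-t_-$ and $t_+-t$. Each of these varies by a factor of at most two on an inner piece. So $F\le7G$ at one point implies $F\le14G$ on the whole piece. ∎

### A.2 Proof of Lemma 2

Put $b'=b-2\alpha_1$ in the relaxed setting and $b'=b$ in the strict setting. We have $D(1)\ge b$ and $D(1)\ge b+\zeta$, respectively. Condition 2 therefore gives $V_c^{\pi_K}\ge b'$.

Let $\underline y_k=y_k-\frac12(\alpha_1+(1-t_k)\alpha_2)$, and raise $\underline y_K$ to $b'$ if it is smaller. Then
$$0\le V_c^{\pi_k}-\underline y_k\le\alpha_1+(1-t_k)\alpha_2\qquad\text{for all }k.$$
Let $k$ be the first index with $\underline y_k\ge b'$. If $k=0$, then $\pi_0$ is valid.

Otherwise, let $\bar\pi$ mix $\pi_{k-1}$ and $\pi_k$ so that $\underline y_{k-1}$ and $\underline y_k$ average to $b'$. Put $t=t_{k-1}<1$. Then $b'\le V_c^{\bar\pi}\le b'+\alpha_1+(1-t)\alpha_2$, so the constraint requirement holds. Since $\bar\pi$ is $\alpha_1$-optimal at $t$, every policy $\pi$ satisfies
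$$(1-t)(V_r^\pi-V_r^{\bar\pi})+t(V_c^\pi-b')\le2\alpha_1+(1-t)\alpha_2.\tag{5}$$

In the relaxed setting, apply (5) to an optimal feasible policy, for which $V_c^\pi-b'\ge2\alpha_1$. Dividing by $1-t$ gives $\mathrm{OPT}-V_r^{\bar\pi}\le2\alpha_1+\alpha_2\le\varepsilon$.

In the strict setting, first apply (5) to a maximizer of $V_c^\pi$. This gives
$$\zeta/2\le\zeta-2\alpha_1\le(1-t)(H+\zeta+\alpha_2)\le3H(1-t),$$
so $1-t\ge1/(6\Lambda)$. Applying (5) to an optimal feasible policy now gives $\mathrm{OPT}-V_r^{\bar\pi}\le12\Lambda\alpha_1+\alpha_2\le\varepsilon$. ∎

## B. Proofs for Sections 4.1–4.4

We use the concentration and total variance lemmas of Appendix D. By (2), $\eta H\le e_1$ and $\eta H^2\le\sqrt H$.

### B.1 Proof of Lemma 3

Apply Lemma 11 with $P_0=0$ and $\mathcal N$ the point masses. Since $M(f)\le1$, it estimates $Pf(x)$ and $Pf^2(x)$ within $2\eta$, for all $x$ and $f\in\mathcal F$. Let $\bar P$ be any linear transition kernel that agrees with all these estimates within $2\eta$. The true kernel is one such choice, and (3) follows. ∎

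We record two consequences. Let $\pi\in\Pi$, and let $g$ be linear with $|g|\le1$. Action values are linear in both models, so $V_g^\pi/H$ and $\bar V_g^\pi/H$ lie in $\mathcal F$. The identity $Q-\bar Q=\gamma(P-\bar P)V+\gamma\bar P(V-\bar V)$ gives
$$\|Q_g^\pi-\bar Q_g^\pi\|_\infty\le4\eta H^2,\qquad\text{so}\qquad V_g^\pi-\bar V_g^\pi\in4\eta H^2\,\mathcal F.\tag{6}$$
Directly from (3),
$$\|\mathrm{Var}f-\overline{\mathrm{Var}}f\|_\infty\le12\eta\qquad(f\in\mathcal F).\tag{7}$$

### B.2 Proof of Lemma 4

Write $V=V_g^\pi$ and $\bar V=\bar V_g^\pi$. The Bellman equation for $V$ and (1) for $\bar P$ give
$$V(\rho)=\bar V(\rho)+\gamma H\bar\nu^\pi\big((P-\bar P)V\big).$$
By (3) and (6), replacing the last $V$ by $\bar V$ changes the right side by at most $16\eta^2H^3$.

Apply Lemma 11 with $P_0=\bar P$ and $f=\bar V/H$. Pointwise,
$$Pf^2-2\bar Pf\,Pf+(\bar Pf)^2=\overline{\mathrm{Var}}f+(P-\bar P)f^2-2\bar Pf\,(P-\bar P)f\le\overline{\mathrm{Var}}f+12\eta.$$
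Thus $M(f)\le\sigma_{\mathcal N}^2(f)+12\eta$, and the total error is at most
$$\eta H\sigma_{\mathcal N}(\bar V)+4\eta^{3/2}H^2+17\eta^2H^3.$$
By (2), the last two terms sum to at most $21e_1$. The claim for one pair uses the second part of Lemma 11. ∎

### B.3 Proof of Lemma 5

Consider the MDP whose actions at $s$ are the points $z\in\Phi_s$, with transition law $z^\top\mu$. Let $\mathrm{Var}_zU=z^\top\mu U^2-(z^\top\mu U)^2\ge0$ be the variance of $U$ under this law. Put $\beta=e_1/(8H^2)$. For a function $U$ on states, define the reward
$$R_U(z)=g(z)+\beta\,\mathrm{Var}_zU-\eta\|z\|^2.$$
Its optimal value function $W_U$ is continuous in $U$. The greedy objective $R_U(z)+\gamma z^\top\mu W_U$ is strictly concave in $z$. Hence the greedy policy is unique and continuous in $U$.

Map a policy $\pi$ to the greedy policy for $U=V_h^\pi$. This is a continuous self-map of the compact convex set $\prod_s\Phi_s$. By Brouwer's theorem it has a fixed point $\pi$. Write $U=V_h^\pi$ and $W=W_U$, so that $W$ is the value of $\pi$ for $R_U$.

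*Near-optimality.* By Lemma 12(a), the bonus collected by $\pi$ is at most $8\beta H^2=e_1$. Also $R_U\ge g-\eta$. Therefore
$$V_g^*-e_1\le W\le V_g^\pi+e_1.\tag{8}$$

*Membership in $\Pi$.* Define $v,u$ by $\phi^\top v=g+\beta PU^2+\gamma PW$ and $\phi^\top u=PU$. These functions are bounded by $3H$ and $H$, respectively. The greedy objective is $v^\top z-\beta(u^\top z)^2-\eta\|z\|^2$. So $\pi$ has parameters $v/\eta$ and $\sqrt{\beta/\eta}\,u$, both of norm at most $B$.

*Variance.* We have $W(s)=v^\top\pi(s)-\beta(u^\top\pi(s))^2-\eta\|\pi(s)\|^2$. Applying (3) to the first two terms gives
$$\|(P-\bar P)W\|_\infty\le12\eta H+4\eta\beta H^2+\eta\le13\eta H.$$
The Bellman inequality at $z=\phi(s,a)$ therefore yields
$$g+\beta\,\mathrm{Var}\,U\le W-\gamma\bar PW+\eta+13\eta H.$$
Integrate against $H\nu$, and use (1) and (8):
$$H\nu(g)+\beta H\nu(\mathrm{Var}\,U)\le V_g^*(\rho)+2e_1+13\eta H^2.$$
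Since $\beta H=e_1/(8H)$, this is the claim. ∎

### B.4 Proof of Lemma 6

By Lemma 5, $\Pi$ contains a policy that is $2e_1$-optimal at all states, both for $P$ and for $\bar P$. Together with (6), this gives
$$\|V_{g_t}^*-\bar V_{g_t}^*\|_\infty\le4\eta H^2+2e_1\le G.\tag{9}$$
In particular, Lemma 1 applies to $\bar D$. If $\pi\in\Pi$ is $G$-optimal at a point of $I_j$, it is $14G$-optimal throughout $I_j$. By (6) and (9), it is $16G$-optimal there for $\bar P$, so $\bar\nu^\pi\in\mathcal N_j$.

For $\pi\in\Pi_t$, Lemma 12(b) gives
$$\sigma_{\mathcal N_0}^2(\bar V_{g_t}^\pi)\le2\cdot8H+2\cdot144H=304H.$$
Part 1 follows from Lemma 4, because $\sqrt{304}+21\le39$.

For part 2, let $\pi^\circ$ be the policy of Lemma 5 for $P$, $g_t$ and $h$. By (6) and (9),
$$\|\bar V_{g_t}^*-\bar V_{g_t}^{\pi^\circ}\|_\infty\le8\eta H^2+4e_1\le12\sqrt H,$$
so $\pi^\circ\in\Pi_t$.

Now let $t\in I_j$ and $\nu\in\mathcal N_j$. Then $D(t)-H\nu(g_t)\le17G$ and $2e_1+13\eta H^2\le4G$. Lemma 5 gives $\nu(\mathrm{Var}\,V_h^{\pi^\circ})\le168HG/e_1$. By (6) and (7),
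$$\nu(\overline{\mathrm{Var}}\,\bar V_h^{\pi^\circ})\le2\nu(\mathrm{Var}\,V_h^{\pi^\circ})+24\eta H^2+32\eta^2H^4\le336HG/e_1+56H.$$
This is at most $400HG/e_1$, so $\pi^\circ\in\Pi_{t,j}$.

Both candidate sets are thus nonempty and compact, and the estimate is continuous in $\pi$. A maximizer exists. Comparing it with $\pi^\circ$ bounds its suboptimality by $2e_1+2\cdot39e_1=80e_1$. ∎

### B.5 Proof of Lemma 7

The solver's output is $80e_1$-optimal, and $80e_1\le G$, so $\bar\nu^\pi\in\mathcal N_j$. It is independent of $\mathcal B_j$. The second part of Lemma 4 gives
$$|\hat V_h^\pi(\mathcal B_j)-V_h^\pi(\rho)|\le20\sqrt{\frac{\eta^2H^3G}{de_1}}+21e_1.$$
Here
$$\frac{\eta^2H^3G}{de_1}=\frac{4\eta^3H^5}{de_1}+\frac{80\eta^2H^3}{d}\le84e_2^2.$$
The error for $h$ is therefore at most $205e_2$. Combine this with Lemma 6 and $c=g_t+(1-t)h$. ∎

### B.6 Proofs of Theorem 8 and Corollary 9

Note that $\alpha_i=6250e_i$ for $i=1,2$.

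*Two rounds.* We use Lemmas 3 and 6 once, and Lemma 7 at $K+1$ points determined by the pilot. The total failure probability is at most $(K+3)\delta'\le\delta$.

Each $\pi_k$ is $80e_1$-optimal at $t_k$. The grid spacing is at most $e_1/H$, so it is $82e_1$-optimal at $t_{k-1}$. This is condition 1 of Lemma 2. Condition 2 follows from Lemma 1, and condition 3 from Lemma 7.

The algorithm makes at most $(J+2)n$ queries, and
$$\frac{d^2}{\eta^2}=\max\left\{\frac{d^2H^3}{e_1^2},\ \frac{d^{4/3}H^{10/3}}{e_1^{2/3}e_2^{4/3}}\right\}.$$
This proves Theorem 8. ∎

*Three rounds.* Take $\eta=e_1H^{-3/2}$. Collect only $\mathcal B_0$ in round 2, and let the solver maximize over $\Pi_t$. By Lemma 6, the maximal estimate is within $119e_1$ of $D(t)$. Linear interpolation on a grid of spacing at most $e_1/H$ gives a continuous $\hat D$ within $120e_1$ of $D$.

Apply Lemma 1 at accuracy $120e_1$. Let $t_0,\dots,t_J$ be the endpoints of its intervals, and let $\pi_k$ be the solver's output at $t_k$. Conditions 1 and 2 of Lemma 2 hold, since $14\cdot120e_1\le\alpha_1$.

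In round 3, call `DataCollection`$(\{\bar\nu^{\pi_k}\})$ for each $k$. Lemmas 4 and 12(a) estimate $V_c^{\pi_k}(\rho)$ within $\eta H\sqrt{8H}+21e_1\le24e_1$, which gives condition 3. There are $(J+3)n$ queries, and the failure probability is at most $(J+3)\delta'\le\delta$. ∎

## C. Lower Bound

The notation in this appendix is local. Put $L=1$ in the relaxed setting and $L=H/(8\zeta)\ge1$ in the strict setting, and let $e=\varepsilon/L$. We write $\mathrm{dist}$ for normalized Hamming distance between sign vectors; it is affine in each argument. Numerical inequalities use that $H$ exceeds a large absolute constant. The algorithm makes at most $N$ queries.

We use the standard inequalities $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}\le\chi^2$ and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ (Tsybakov, 2009).

### C.1 From gadgets to CMDPs

A *gadget* is a family of linear MDPs with common features, common rewards $r,g\in[0,1]$, and a start state $\mathsf{hub}$. We require a number $W_0$ such that $W_0\le V_g^*(\mathsf{hub})\le W_0+e$ in every member.

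Add an absorbing state $o$ with $g=0$ and two actions, having $r=0$ and $r=1$. Define
$$\rho=\tfrac34\delta_o+\tfrac14\delta_{\mathsf{hub}},\qquad c=\tfrac12\Big(g+\frac{1-r}{L}\Big),\qquad b=\frac{W_0}{8}+\frac{H}{4L}.$$
Then every policy satisfies
$$2L\big(V_c^\pi(\rho)-b\big)=\frac L4\big(V_g^\pi(\mathsf{hub})-W_0\big)+\frac H2-V_r^\pi(\rho).\tag{10}$$

Consider playing $g$-optimally in the gadget, which contributes at most $H/4$ to $V_r(\rho)$. Taking $r=0$ at $o$ shows that the Slater constant is at least $H/(8L)$. Randomizing at $o$ gives a feasible policy with $V_r(\rho)=H/2$, so $\mathrm{OPT}\ge H/2$.

For a valid policy, the left side of (10) is at least $-2\varepsilon$. Hence
$$V_g^\pi(\mathsf{hub})\ge W_0-12e,\qquad H/2-\varepsilon\le V_r^\pi(\rho)\le H/2+3\varepsilon.\tag{11}$$

Both gadgets below have an absorbing state $\dagger$ with $r=g=0$, and a kernel of the form $P=\gamma P'+(1-\gamma)\delta_\dagger$. Their values equal those of $P'$ with discount $\kappa=\gamma^2$. Put $\bar H=1/(1-\kappa)\in[H/2,H]$.

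To obtain a common action set, duplicate actions. To obtain dimension exactly $d$, restrict the features to their span and add unreachable absorbing states.

### C.2 The bound for any number of rounds

This part adapts the hypercube instance of Weisz et al. (2022), which Liu et al. also use. We include it to cover history-dependent outputs and our range of $\zeta$.

The gadget has states $\mathsf{hub}$ and $\dagger$. At the hub, the actions are $a\in\{\pm1\}^m$ with $m=d-4$, and $g=1$, $r=0$. For an unknown $\theta\in\{\pm1\}^m$, set
$$P'(\dagger|\mathsf{hub},a)=\Delta\,\mathrm{dist}(a,\theta),\qquad\Delta=1440e/H^2\le1/H.$$
Otherwise the agent stays at the hub. Here $W_0=\bar H$.

Let $(a_t)$ be the actions that a policy plays along the history that stays at the hub. Let $\hat a=a_T$, where $\Pr(T=t)\propto\gamma^{3t}$. Under $P'$, survival to time $t$ has probability at least $\gamma^t$ whatever the actions are. Therefore
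$$W_0-V_g^\pi(\mathsf{hub})\ge\kappa\bar H\Delta\sum_t\gamma^{3t}\,\mathbb E\,\mathrm{dist}(a_t,\theta)\ge\frac{H^2\Delta}{12}\,\mathbb E\,\mathrm{dist}(\hat a,\theta).$$
By (11), a valid policy has $\mathbb E\,\mathrm{dist}(\hat a,\theta)\le0.1$. The algorithm thus estimates $\theta$ with expected distance at most $0.2$.

Flipping one coordinate of $\theta$ gives KL divergence at most $2H\Delta^2/m^2$ per query. Testing each coordinate under a uniform prior, as in Assouad's lemma, gives expected distance at least $\frac12(1-\sqrt{NH\Delta^2/m^2})$. Hence $N=\Omega(d^2H^3L^2/\varepsilon^2)$.

If $H\le d^2L^4$, this already implies Theorem 10. **From now on, assume $d^2L^4\le H$.**

### C.3 Hard instance for two rounds

**Codes and labels.** Let $m$ be a power of two equal to a sufficiently small constant multiple of $d/\log H$, up to a factor two. The assumption on $d$ lets us take $m\ge120\log H$. Let $K$ be the largest power of two not exceeding $(mHL^2)^{1/3}/8$. Then $8\le K\le\sqrt H/8$, and $q:=Km\le H$.

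Put $k=\lceil20\log K\rceil$, $\ell=\lfloor m/(20\log q)\rfloor\ge6$ and $M=q^\ell$. Then $H\le e^{m/40}\le M\le e^{m/20}$, where the base is Euler's number.

Choose codes $\mathcal U\subset\{\pm1\}^k$ of size $K$ and $\mathcal C\subset\{\pm1\}^m$ of size $M$. We require pairwise distances at least $1/4$ in both, and
$$\frac1M\sum_{y'\in\mathcal C}\langle y,y'\rangle^2\le3m\qquad(y\in\mathcal C).\tag{12}$$
Random codes have these properties with positive probability. By Hoeffding's inequality, a pair of words of length $m$ is too close with probability at most $\exp(-m/8)$, and likewise for length $k$. Condition (12) fails for a given word with probability at most $\exp(-2(M-1)/m^2)$. A union bound finishes the argument.

Identify $\mathcal C$ with $\mathbb F_q^\ell$, and $\mathbb F_q$ with $\mathcal U\times[m]$, by arbitrary bijections. The *label* of $a=(a_0,a_1,a_2)\in\mathcal C^3$ is the inner product
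$$(u(a),j(a))=a_1\cdot a_2\in\mathbb F_q.$$

**Parameters.** Put
$$\tau=10^8e/H,\qquad\Delta=64K\tau/H,\qquad\xi_1=4096\varepsilon/H.$$
For large $H$, we have $\tau,\Delta\le0.01$ and $\xi_1\le10^{-8}$. An instance is indexed by $\theta\in\mathcal C^3$ and $\xi\in\{0,\xi_1\}$. Let $(u^*,j^*)$ be the label of $\theta$, and define
$$\begin{aligned}
p(a)&=\tfrac14\mathrm{dist}(a_0,\theta_0)+\tfrac\Delta2\big(\mathrm{dist}(a_1,\theta_1)+\mathrm{dist}(a_2,\theta_2)\big),\\
w_u(a)&=\tfrac1H\big(1+K\,\mathrm{dist}(u,u(a))+\xi\,\mathbf 1\{u=u^*,\,j(a)=j^*\}\big).
\end{aligned}$$
Then $p(\theta)=0$, and $\Delta/8\le p(a)\le1/2$ for $a\ne\theta$. Also $\sum_uw_u(a)\le1/4$.

**Dynamics.**

| State | Actions | Transition under $P'$ | $r$ | $g$ |
|---|---|---|---|---|
| $\mathsf{hub}$ | $a\in\mathcal C^3$ | $\dagger$ w.p. $p(a)$; gate $u$ w.p. $w_u(a)$; otherwise the null gate | $0$ | $1-\tau$ |
| null gate | return | $\mathsf{hub}$ | $0$ | $1-\tau$ |
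| gate $u\in\mathcal U$ | return, exit | return: $\mathsf{hub}$; exit: cell $(i,u_i)$ with $i$ uniform in $[k]$ | $0$ | $1-\tau$ |
| cell $(i,\sigma)\in[k]\times\{\pm1\}$ | $a\in\mathcal C^3$ | $\dagger$ w.p. $p(a)$; otherwise stay | $1$ | $1-8\tau\mathbf 1\{u(a)_i\ne\sigma\}$ |

**Features.** Give the hub and each cell a separate block containing $1$, $a$, $u(a)$ and the one-hot encoding of $j(a)$. Give all return actions one shared coordinate, and all exit actions a shared block $(1,u)$. Add three coordinates for $\dagger$ and $o$.

Rewards and transitions are linear in these features. Their dimension is $O(km)\le d$ by the choice of $m$. Neither the features nor the rewards depend on $(\theta,\xi)$.

**Information in one query.** For fixed $\theta$, the two kernels differ only at the hub, and only when $j(a)=j^*$. There, mass $\xi_1/H$ moves from the null gate to $u^*$. The null gate has probability at least $1/4$. Moreover, $w_{u^*}(a)\ge1/H$, and $w_{u^*}(a)\ge K/(4H)$ if $u(a)\ne u^*$. Bounding KL by $\chi^2$ gives
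$$\mathrm{KL}\big(P'_0(\cdot|\mathsf{hub},a)\,\|\,P'_{\xi_1}(\cdot|\mathsf{hub},a)\big)\le\mathrm{cost}(a):=\frac{\xi_1^2}{H}\mathbf 1\{j(a)=j^*\}\Big(\mathbf 1\{u(a)=u^*\}+\frac8K\Big).\tag{13}$$
By convexity, the same bound holds for $P$.

### C.4 No policy is valid for both values of $\xi$

Fix $\theta$. The *reference policy* plays $\theta$ at the hub and in the cells, and exits only at $u^*$. Let $U$ and $W$ be its values for $r$ and $g$ when $\xi=0$.

We have $U=\bar H$ in the cells and $U=\kappa\bar H$ at $u^*$. At every other gate, $U=\kappa v$, where
$$v=U(\mathsf{hub})=\bar H\,\frac{\gamma^4(1-\gamma)}{1-\gamma^5}\in[\bar H/6,\bar H/5].$$
At the hub and the gates, $W=(1-\tau)\bar H+\tau U$. In cell $(i,\sigma)$, $W$ equals $\bar H$ if $\sigma=u_i^*$, and $(1-8\tau)\bar H$ otherwise. Define
$$\mathrm{gap}=W-g-\kappa P'_0W,\qquad A=r+\kappa P'_0U-U.$$
Both vanish at reference actions and at $\dagger$.

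**Step 1: deviations are costly.** At the hub, playing $a\ne\theta$ moves mass $p(a)$ to $\dagger$ and mass at most $K/H$ to $u^*$. This mass comes from the other gates, which all have the same values. In a cell, playing $a$ moves mass $p(a)$ to $\dagger$ and gains at most $8\tau\le K\tau$ in reward $g$. Since $Hp(a)\ge8K\tau$, both cases give
$$\mathrm{gap}\ge Hp(a)/4-K\tau\ge Hp(a)/8\ge K\tau,\qquad|A|\le Hp(a)+K.$$

Returning at $u^*$ has gap $\kappa\tau(\bar H-v)$. Exiting at $u\ne u^*$ has gap at least $\kappa\tau\bar H$, because $\mathrm{dist}(u,u^*)\ge1/4$. So a wrong decision at a gate has $\mathrm{gap}\ge\tau H/4$, and it has $|A|\le H$. Altogether,
$$\mathrm{gap}\ge0,\qquad|A|\le\min\{H,\ 4\,\mathrm{gap}/\tau\}.\tag{14}$$

Run any policy from the hub under $P'_\xi$ until an independent time $T$ with $\Pr(T>t)=\kappa^t$. Let $Y$ and $\Gamma$ be the sums of $A$ and $\mathrm{gap}$ over times $t<T$. Let $Z$ count the steps before $T$ at the hub with $j(a)=j^*$. Telescoping gives
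$$V_r^\pi(\mathsf{hub})=v+\mathbb E_\xi Y+\xi\omega\,\mathbb E_\xi Z,\qquad V_g^\pi(\mathsf{hub})=W(\mathsf{hub})-\mathbb E_\xi\Gamma+\tau\xi\omega\,\mathbb E_\xi Z,\tag{15}$$
where $\omega=\kappa^2(\bar H-v)/H\in[1/4,1]$. The last term in (15) lies in $[0,e]$. Thus the family is a gadget with $W_0=W(\mathsf{hub})$, a number independent of $\theta$.

Suppose that $\pi$ is valid for both values of $\xi$. By (11), (14) and (15), for both values,
$$\mathbb E_\xi\Gamma\le13e,\qquad\mathbb E_\xi\sum_{t<T}|A_t|\le52e/\tau\le10^{-6}H.\tag{16}$$

**Step 2: the policy is exposed to the perturbation.** Take $\xi=\xi_1$. By (15) and (16), $V_r^\pi(\mathsf{hub})\ge\bar H(1/6-2\cdot10^{-6})$. Reward $r$ is earned only after an exit. So the expected number of exits before $T$ is at least $1/6-2\cdot10^{-6}$.

The action $\theta$ leads to $u^*$ with probability at most $2/H$. Any other hub action does so with probability at most $2K/H\le2\,\mathrm{gap}/(\tau H)$. A wrong exit has $1\le4\,\mathrm{gap}/(\tau H)$. The expected number of exits is therefore at most
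$$\frac2H\mathbb E_{\xi_1}Z+\frac{4\,\mathbb E_{\xi_1}\Gamma}{\tau H}\le\frac2H\mathbb E_{\xi_1}Z+10^{-6}.$$
It follows that $\mathbb E_{\xi_1}Z\ge H/16$.

**Step 3: the policy cannot compensate.** The first identity in (15) holds from any state $s$, with $U(s)$ in place of $v$, and for any continuation policy. Hence, given any history, the expected sum of future values of $A$ has absolute value at most $2H$. Expanding the square and using (14) and (16),
$$\mathbb E_\xi Y^2=\mathbb E_\xi\sum_{t<T}A_t\Big(A_t+2\sum_{t<t'<T}A_{t'}\Big)\le5H\,\mathbb E_\xi\sum_{t<T}|A_t|\le5\cdot10^{-6}H^2.$$
By (13) and the chain rule, the two laws of the stopped trajectory have KL divergence at most $2\xi_1^2$. Cauchy–Schwarz and the Hellinger bound give
$$|\mathbb E_{\xi_1}Y-\mathbb E_0Y|\le\sqrt{2(\mathbb E_0Y^2+\mathbb E_{\xi_1}Y^2)}\,\sqrt{2\xi_1^2}\le\xi_1H/128.$$

By (15) and Step 2, the two values of $V_r^\pi(\mathsf{hub})$ differ by at least $\xi_1H/64-\xi_1H/128=32\varepsilon$. The value from $o$ does not depend on $\xi$. So the two values of $V_r^\pi(\rho)$ differ by at least $8\varepsilon$, contradicting (11). ∎

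### C.5 The first round does not reveal the label

Let $\xi=0$, draw $\theta$ uniformly, and suppose $N\le10^{-7}m^2/\Delta^2$. Condition on the algorithm's internal randomness, which fixes its first-round queries.

**A more informative experiment.** After these queries are fixed, reveal $\theta_0$. For each query at the hub or a cell, with action $a$, also reveal two independent bits with means
$$\frac2H+\frac\gamma2\mathrm{dist}(a_0,\theta_0)+2\gamma\Delta\,\mathrm{dist}(a_i,\theta_i),\qquad i=1,2.$$

These bits suffice to simulate the true answer. With probability $1/4$ each, consult the first or second bit, and answer $\dagger$ if it equals one. This produces $\dagger$ with probability $1/H+\gamma p(a)$, as required. For a hub query, use the remaining probability $1/2$ to produce each gate $u$ with total probability $\gamma w_u(a)$, which does not depend on $\theta$ when $\xi=0$. In all other cases, answer the null gate or the current cell. Queries at other states do not depend on $\theta$.

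Let $O_i$ collect the $i$-th bits. Given $\theta_0$, the pairs $(\theta_1,O_1)$ and $(\theta_2,O_2)$ are independent. So the posterior of $(\theta_1,\theta_2)$ is a product $f_1\otimes f_2$.

**Each factor remains spread out.** Compare a bit with a reference bit of mean
$$b_0=\frac2H+\frac\gamma2\mathrm{dist}(a_0,\theta_0)+\gamma\Delta\le\frac34.$$
The means differ by $\gamma\Delta\langle a_i,\theta_i\rangle/m$ in absolute value. Since $\theta_0=a_0$ with probability $1/M$, we have $\mathbb E[1/b_0]\le H/(2M)+8/\gamma\le17$. Mutual information is at most the average KL divergence to the reference. Using $\mathrm{KL}\le\chi^2$ and (12),
$$I(\theta_i;O_i\mid\theta_0)\le204N\Delta^2/m\le10^{-3}\log M.$$

The variable $\log(Mf_i(\theta_i))$ has this mutual information as its mean. Its negative part has mean at most $\mathbb E[1/(Mf_i(\theta_i))]\le1$. By Markov's inequality, it exceeds $\frac13\log M$ with probability at most $0.01$. Thus the event
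$$\mathcal E=\{f_i(\theta_i)\le M^{-2/3}\text{ for }i=1,2\}$$
has probability at least $0.98$.

**The label remains spread out.** We use the inner-product extractor argument of Chor and Goldreich (1988). Let $\tilde f_i=f_i\mathbf 1\{f_i\le M^{-2/3}\}$, so that $\|\tilde f_i\|_2\le M^{-1/3}$. For a nontrivial additive character $\psi$ of $\mathbb F_q$, the matrix $(\psi(y\cdot y'))_{y,y'}$ has orthogonal rows and operator norm $\sqrt M$. Hence
$$\Big|\sum_{y,y'}\tilde f_1(y)\tilde f_2(y')\psi(y\cdot y')\Big|\le M^{-1/6}\le1/q.$$
Fourier inversion gives, for every $z\in\mathbb F_q$,
$$\Pr\big((u^*,j^*)=z,\ \mathcal E\ \big|\ \theta_0,O_1,O_2\big)\le2/q.\tag{17}$$

### C.6 Proof of Theorem 10

Suppose, in addition, that $N\le10^{-4}Hq/\xi_1^2$. All queries of a two-round algorithm are determined by $\theta_0,O_1,O_2$ and independent randomness.

Let $X$ be the total cost (13) of its hub queries. For a fixed action, the cost summed over all labels is $9\xi_1^2/H$. By (17), when $\xi=0$,
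$$\mathbb E[X\mathbf 1_{\mathcal E}]\le\frac{18N\xi_1^2}{Hq}\le0.0018.$$
Therefore $\Pr(X\le0.02)\ge0.89$. Fix a value of $\theta$ for which this inequality holds.

For this $\theta$, modify the algorithm to abort just before its cost would exceed $0.02$. By the chain rule, its two transcript laws have KL divergence at most $0.02$, and hence total variation distance at most $0.1$.

When $\xi=0$, it returns a policy valid for $(\theta,0)$ with probability at least $0.79$. When $\xi=\xi_1$, it therefore returns such a policy with probability at least $0.69$. By Section C.4, that policy is invalid for $(\theta,\xi_1)$. The original algorithm thus fails with probability at least $0.69$, a contradiction.

One of the two assumed bounds on $N$ must fail. Since $K\asymp(mHL^2)^{1/3}$,
$$N=\Omega\left(\min\left\{\frac{m^2H^4L^2}{K^2\varepsilon^2},\ \frac{KmH^3}{\varepsilon^2}\right\}\right)=\Omega\left(\frac{m^{4/3}H^{10/3}L^{2/3}}{\varepsilon^2}\right).$$
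Finally, $m\asymp d/\log H$ and $L\asymp\Lambda$. Together with Section C.2, this proves the theorem. ∎

## D. Supporting Lemmas

**Lemma 11 (Concentration).** Let $P_0$ be a fixed linear transition kernel or the zero operator. For a buffer from `DataCollection`$(\mathcal N)$, define
$$\hat E(\nu,f)=\frac1n\sum_i\omega(\nu,\nu_i)\big(f(s_i')-P_0f(x_i)\big),\qquad M(f)=\max_{\nu\in\mathcal N}\mathbb E_{x\sim\nu,\,s'\sim P(\cdot|x)}\big(f(s')-P_0f(x)\big)^2.$$
With probability $1-\delta'$, for all $\nu\in\mathcal N$ and all $f$ that belong to $\mathcal F$ or are squares of its members,
$$\big|\hat E(\nu,f)-\nu((P-P_0)f)\big|\le\eta\sqrt{M(f)}+\eta^2.$$
For one fixed pair $(\nu,f)$, the bound holds with $M(f)/d$ in place of $M(f)$.

*Proof.* We have $\mathbb E[\omega(\nu,\nu_i)\phi(x_i)]=\Sigma\Sigma^+\phi(\nu)=\phi(\nu)$. Since $(P-P_0)f$ is linear in $\phi$, the estimator is unbiased.

Put $z_i=(\Sigma^+)^{1/2}\phi(\nu_i)$. Then $\|z_i\|^2\le d$ and $\mathbb E z_iz_i^\top\preceq I$. Also $\omega(\nu,\nu_i)=y^\top z_i$ for some $y$ with $\|y\|^2\le d$. For every such $y$, the summand $y^\top z_i(f(s_i')-P_0f(x_i))$ is bounded by $2d$ and has second moment at most $dM(f)$. By Bernstein's inequality, with probability $1-2\exp(-\ell)$ the deviation is
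$$O\Big(\sqrt{dM(f)\ell/n}+d\ell/n\Big).$$
Taking $\ell=\log(2/\delta')$ proves the claim for a fixed pair.

For uniformity, the objective defining $\pi_{w,u}$ is 2-strongly concave. Comparing gradients gives
$$\|\pi_{w,u}(s)-\pi_{w',u'}(s)\|\le\tfrac12\|w-w'\|+2B\|u-u'\|.$$
Thus the functions $f$, in the supremum norm, and the vectors $y$ have nets of radius $\varrho=\eta^2/(20d)$ and logarithmic size $O(d\log(dH/\eta))$.

Take $\ell=O(d\log(dH/(\eta\delta)))$. For large $C$ in (2), a union bound gives half the claimed error on these nets. Passing from the nets changes the estimate and its mean by at most $4d\varrho$ each, and changes $\sqrt{M(f)}$ by at most $2\varrho$. The other half of the claimed error absorbs these changes. ∎

The last lemma is a form of the total variance bound of Azar et al. (2013).

**Lemma 12 (Total variance).** For any transition kernel and $\gamma\ge1/2$:

(a) If $\pi$ is stationary, $|g|\le1$ and $U=V_g^\pi$, then $\mathbb E^\pi\sum_t\gamma^t\mathrm{Var}_{\pi(s_t)}U\le8H^2$ from every state. Here $\mathrm{Var}_{\pi(s)}$ is the variance under the next-state law of $\pi$. In particular, $\nu^\pi(\mathrm{Var}\,U)\le8H$.

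(b) If $g\in[0,1]$, then $\nu(\mathrm{Var}\,V_g^*)\le8H$ for every occupancy measure $\nu$.

*Proof.* For (a), the Bellman equation gives
$$\gamma^2\mathrm{Var}_{\pi(\cdot)}U=\gamma^2P_\pi U^2-(U-g_\pi)^2\le\gamma P_\pi U^2-U^2+2H.$$
The discounted sum of the right side telescopes to at most $2H^2$, and $\gamma^2\ge1/4$. The second statement follows because the variance under a mixture of actions is at least the average of their variances.

For (b), write $V=V_g^*$. Since $0\le\gamma PV(s,a)\le V(s)\le H$,
$$\gamma^2\mathrm{Var}\,V\le\gamma PV^2-V^2+2H(V-\gamma PV).$$
By (1), the integral of the right side against $\nu$ is at most $2V(\rho)\le2H$. ∎
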